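# The Price of Abstention in Label Propagation with Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak labelers often abstain, and label propagation is a natural way to label the points they skip. We ask how many mistakes one edge between the two classes can cause in this process. Consider the algorithm of Pukdee et al. (2023) with a fixed regularization weight $\mu$, and a labeler that votes correctly on a random fraction $p$ of the points. We show that the worst-case answer is $(1/p)^{(1/2+o(1))\log_2(1/p)}$. The upper bound needs no assumption on degrees, flows or spectrum, and it extends to noisy labelers. The lower bound is a tree on $N$ points with maximum degree three, where one edge overrides $N^{1-o(1)}$ correct votes and almost every point is misclassified. We also determine the dependence on $\mu$: a polynomial guarantee requires lowering it to roughly $p^2$. The same argument gives a sharp bound on the expected size of a Voronoi cell with random centers in an arbitrary graph.

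## 1 Introduction

Labels are expensive, and two standard remedies replace them with cheaper information. The label propagation algorithm (LPA) spreads a few known labels along a similarity graph (Zhu & Ghahramani, 2002). Weakly supervised learning collects votes from heuristic rules, which may abstain (Ratner et al., 2016). Pukdee et al. (2023) combine the two, partly so that points without a vote can inherit one from nearby points.

They propose two ways to do this. **LPA+WL** pulls every point toward an aggregated prior with a common weight $\mu$, set to $1$ in their experiments. A point without a vote is pulled toward $1/2$. **LPAD** attaches each vote through a dongle node, so a point without a vote is not pulled at all. Since $1/2$ favors neither class, one might expect this difference to matter little once the scores are rounded. We test that expectation with a basic question: *if the labeler is always right but usually abstains, how many mistakes can one edge between the classes cause?*

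We first answer this question for LPA+WL. At coverage $p$, the expected number of mistakes per such edge is bounded independently of the graph. The best bound is quasi-polynomial in $1/p$, and we find the leading constant in its exponent as a function of $\mu$. For fixed $\mu$, the coverage needed to overcome one such edge among $N$ points is $2^{-\sqrt{(2+o(1))\log_2 N}}$ in the worst case. This exceeds every negative power of $N$.

We then show that the treatment of abstentions is responsible. On our hard instances LPA+WL gets almost every point wrong, while LPAD, given the same votes, gets almost every point right. Finally, we apply our counting argument to Voronoi cells in graphs.

### 1.1 Related Work

**Label propagation.** The closest work is Pukdee et al. (2023), whose bound controls the soft error in each hop neighborhood of the labeled set. Johnson & Zhang (2007) bound classification error by graph cuts, and Oberman (2026) carries their analysis to augmentation graphs. We compare with these in Section 3.2. For geometric random graphs, Calder et al. (2020) study low label rates, and Klees et al. (2026) prove consistency of label spreading when the amount of spreading grows with the sample. We know of no earlier graph-independent mistake bound, or superpolynomial lower bound, for sparse random votes at fixed $\mu$.

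**Online prediction on graphs.** When points arrive in adversarial order, Laplacian methods can make about $\sqrt N$ mistakes on simple problems (Herbster et al., 2008), and geodesic nearest neighbors also behave badly (Herbster & Pontil, 2006). Our votes are placed at random.

**Random walks and Voronoi cells.** The description of the regularized Laplacian by a stopped walk is standard (Valko et al., 2010; Avrachenkov et al., 2017). So is the use of the logarithm of such a kernel as a distance (Blachère & Brofferio, 2007; Chebotarev, 2011). We combine these ideas with Doob's conditioned walk. The recursion we obtain resembles the one for binary partitions, which has the same growth rate (Mahler, 1940). Bühler et al. (2025, Theorem B.5) prove that Voronoi cells with Bernoulli centers are almost surely finite in every connected, locally finite graph. We determine how large they can be in expectation.

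## 2 Preliminaries

Let $G=(V,E)$ be a finite connected graph on $N$ points, with edge weights $w_{xv}\ge1$ and weighted degrees $d_x$. Other positive weights reduce to this case by dividing the weights and $\mu$ by the smallest weight. The true labels $y\in\{0,1\}^V$ are not all equal. An edge is a *cut edge* if its endpoints have different labels, and $s$ is the total weight of the cut edges. The labeled set $L$ is fixed, arbitrary and possibly empty, and $U=V\setminus L$.

Given a prior $h\in[0,1]^U$ and $\mu>0$, LPA+WL solves

$$\min_f\ \sum_{\{x,v\}\in E}w_{xv}(f_x-f_v)^2+\mu\sum_{x\in U}(f_x-h_x)^2\quad\text{s.t. } f=y\text{ on }L. \tag{1}$$

Counting each edge once matches the normalization in Lemma 1 of Pukdee et al. (2023). A point $z$ is a *mistake* if $|f_z-y_z|\ge1/2$.

**Assumption 1.** (Coverage $p$, noise $\eta$) The covered set $S\subseteq U$ contains each point independently with probability at least $p$. For $x\notin S$ we have $h_x=1/2$. For $x\in S$ we have $\mathbb E[\,|h_x-y_x|\mid S\,]\le\eta$.

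The errors of different votes may be arbitrarily dependent. We call the labeler *perfect* if $\eta=0$ and each point is covered with probability exactly $p$.

Throughout, $p\le1/4$, $\log$ has base $2$, and constants in $O(\cdot)$ are absolute. We write

$$\kappa=\min(1,\sqrt\mu),\qquad M=\max(4,\kappa/p),\qquad \ell=\log(1/p)+|\log\mu|.$$

Note that $2\le\log M\le\ell$.

## 3 Label Propagation with an Abstaining Labeler

### 3.1 Mistake Bound of LPA+WL

**Definition 1.** (Price of a cut edge) Let $B(p,\mu)$ be the supremum of $\mathbb E[\#\text{mistakes}]/s$ over all $(G,y,L)$, for a perfect labeler with coverage $p$.

Our analysis uses a random walk. At $x\in U$ it stops with probability $\mu/(d_x+\mu)$ and moves to $v$ with probability $w_{xv}/(d_x+\mu)$. It also ends when it reaches $L$ or crosses a cut edge.

**Definition 2.** (Exposure and influence) Start the walk at $z\in U$. The *exposure* $\beta(z)$ is the probability that it crosses a cut edge. The *influence* $K(z,x)$ is the probability that it stops at $x\in U$ without crossing one. The remaining probability, that of reaching $L$ without crossing one, is $\sigma(z)$.

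**Definition 3.** (Support) The *support* of $z$ is

$$\nu(z)=\frac{\sigma(z)}{\beta(z)}+\sum_{x\in U}\min\Big(1,\frac{K(z,x)}{\beta(z)}\Big),$$

with $\nu(z)=\infty$ if $\beta(z)=0$.

Roughly, $\nu(z)$ counts the points whose vote alone would outweigh everything that reaches $z$ across the cut. A point is safe when $\nu(z)\gg1/p$ (Lemma 2). The main task is to count the points of small support.

**Theorem 1.** (Short version of Theorems 3 and 4) *For all $p\le1/4$ and $\mu>0$,*

$$\log B(p,\mu)=\tfrac12\log^2M\ \pm\ O(\ell+\log M\log\ell).$$

*Under Assumption 1, the corresponding upper bound on the expected number of mistakes holds with an additional term $3\eta|U|$. The lower bound holds on trees with unit weights, maximum degree at most three and one cut edge.*

*Proof.* (Sketch) View $-\log K$ as a distance and $-\log\beta$ as depth from the cut. If $z$ has small support, then the ball around $z$ whose radius is the depth of $z$ contains few points. By conditioning the walk to cross the cut, we show that $z$ is joined to the cut by a nearly shortest path, all of whose points also have small support.

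Consequently, a point of small support at depth just under $2t$ lies in the balls of many such points at depth about $t$. Double counting shows that the $i$-th doubling of depth multiplies their number by at most about $M/2^i$. The product of these factors is about $2^{\frac12\log^2M}$.

For the lower bound, we build a tree that branches by almost these factors at successive doublings. Full proofs are in Appendices A–C. ∎

The parameter $M$ compares two lengths. Along a path, votes are about $1/p$ apart, while for $\mu\le1$ the influence of a vote decays over about $1/\sqrt\mu$ steps. When $M$ is large, the nearest evidence dominates, and many distant votes cannot overrule one nearer cut edge.

**Corollary 1.** *As $p\to0$, the following hold.*

1. *For fixed $\mu$, $B(p,\mu)=(1/p)^{(1/2+o(1))\log(1/p)}$.*
2. *For $\mu=p^{2c}$ with fixed $0\le c<1$, $\log B(p,\mu)\sim\frac12(1-c)^2\log^2(1/p)$.*
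3. *Among choices with $|\log\mu|=O(\log(1/p))$, the price is polynomial in $1/p$ if and only if $\mu\le p^2\,2^{O(\sqrt{\log(1/p)})}$.*

These follow by substituting into Theorem 1. For the third, $\log B=O(\ell)$ is equivalent to $\log M=O(\sqrt\ell)$.

The result also gives a sharp coverage threshold. Fix $\mu>0$ and $0<\varepsilon<2$, and let $N/s\to\infty$. By Theorem 3, coverage at least $2^{-\sqrt{(2-\varepsilon)\log(N/s)}}$ gives expected error rate at most $3\eta+o(1)$ on every graph. On the trees of Theorem 4, a perfect labeler with coverage $2^{-\sqrt{(2+o(1))\log N}}$ gives expected error rate $1-o(1)$.

### 3.2 Comparison with Prior (Flow and Cut) Bounds

Pukdee et al. (2023) bound the average of $|f_z-y_z|$ over the points $t$ hops from $L$. Their bound uses the smoothness $s_t$, the prior error $\alpha_t$ and the flow ratio $\gamma_t$ of each such layer, together with a uniformity assumption.

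At $\mu=1$, our trees meet their geometric criteria. We have $s_t=0$ for all $t\ge2$ and $\gamma_t\le2/(1+\mu)=1$. Uniformity holds exactly, because all points in a layer have the same numbers of inward and outward edges. There is no contradiction, since each abstention enters $\alpha_t$ as an error of $1/2$. For a sparse labeler their bound stays of constant order, and it does not say on which side of $1/2$ a score falls. Theorem 1 addresses that question.

The bounds of Johnson & Zhang (2007) and Oberman (2026) do concern rounded predictions. They use a soft-constraint objective with regularization chosen for the instance, and their fast rates depend on the sizes of the single-label components. Our upper bound applies to Equation 1 at any given $\mu$, and for a perfect labeler it depends on the graph only through $s$.

## 4 Dongle Nodes and Nearest Neighbors

With one labeler and dongle weight $\alpha>0$, LPAD replaces the second sum in Equation 1 by $\alpha\sum_{x\in S}(f_x-h_x)^2$. For contrast with Theorem 1, we record an elementary estimate in the spirit of the range bounds of Barnes & Feige (1996).

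**Proposition 1.** *With unit weights, maximum degree $\Delta$ and a perfect labeler, LPAD makes at most $4s(1+\Delta/\alpha)^2/p^2$ mistakes in expectation.*

On our trees with $\alpha=\mu=1$, this is at most $64/p^2=N^{o(1)}$ mistakes, against $(1-o(1))N$ for LPA+WL. The two objectives then differ only in the terms $(f_x-\frac12)^2$ at the points without a vote.

Our counting argument also applies when each point copies its nearest vote. Fix a point $o$ in a connected, locally finite, unweighted graph, and make every other point a center independently with probability $p$. The *cell* of $o$ is the set of points that are at least as close to $o$ as to every center.

**Theorem 2.** *If $b$ points lie within two hops of $o$, then the expected size of its cell is at most*

$$b\,(1/p)^{\frac12\log(1/p)+O(\log\log(1/p))}.$$

*The constant $1/2$ is optimal, even for trees of maximum degree three.*

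The proofs are in Appendices D and E.

## 5 Discussion

Pulling uncovered points toward $1/2$ limits how far votes travel, and in the worst case the cost is quasi-polynomial. The results suggest two remedies for sparse labelers: lower $\mu$ to about the square of the coverage, or regularize only at the covered points.

Our analysis has limitations. It is a worst-case, asymptotic result, and we do not claim that graphs built from benchmark data resemble our trees. Most of the wrong scores on those trees are extremely close to $1/2$, so a pipeline that discards near-ties would leave those points unlabeled instead. We also assume independent coverage, whereas real rules may abstain on whole regions. Finally, the second-order term in Theorem 1 remains open.

## Appendix A. Random Walk Form of LPA+WL

Let $W'$ be the weight matrix of the non-cut edges inside $U$, and let $A=\operatorname{diag}(d_x+\mu)_{x\in U}-W'$. Let $b_x$ be the weight of the cut edges at $x$. The walk from $z$ visits $x$ an expected $A^{-1}(z,x)(d_x+\mu)$ times. Hence

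$$K=\mu A^{-1},\qquad \beta(z)=\frac1\mu\sum_{x\in U}K(z,x)\,b_x. \tag{2}$$

In particular, $K$ is symmetric with row sums at most $1$. Let $F(z,x)$ be the probability that the walk from $z$ visits $x$ without having crossed a cut edge. Thus $F(z,z)=1$.

**Lemma 1.** *For $z,u,x\in U$:*

- *(a) $K(z,x)=F(z,x)K(x,x)$.*
- *(b) $K(z,x)\ge K(z,u)K(u,x)$ and $\beta(z)\ge K(z,u)\beta(u)$.*
- *(c) $\sum_z\beta(z)\le2s/\mu$.*
- *(d) If $\beta(x)>0$, then $K(x,x)\le\kappa$.*
- *(e) If $\{x,u\}$ is a non-cut edge, then $F(x,u)\ge K(x,x)/(1+\mu)$.*

*Proof.* Parts (a) and (b) follow from the strong Markov property and $F\ge K$. Part (c) follows by summing Equation 2 over $z$.

For (d), take a simple path $x=x_0,\dots,x_r$ of non-cut edges in $U$ with $b_{x_r}\ge1$. Let $\phi=A^{-1}(\cdot,x)$, $\phi_j=\phi(x_j)$ and $\phi_{r+1}=0$. Then

$$\phi_0^2\le\sum_{j=0}^r2\phi_j(\phi_j-\phi_{j+1})\le\frac1{\sqrt\mu}\sum_{j=0}^r\big(\mu\phi_j^2+(\phi_j-\phi_{j+1})^2\big)\le\frac{\phi^\top A\phi}{\sqrt\mu}=\frac{\phi_0}{\sqrt\mu}.$$

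So $K(x,x)=\mu\phi_0\le\sqrt\mu$. It is also at most $1$.

For (e), at each visit to $x$, stopping is at most $\mu$ times as likely as moving to $u$. So the probability of stopping at $x$ before visiting $u$ is at most $\mu F(x,u)$. The probability of stopping there after visiting $u$ is at most $F(x,u)$. ∎

**Lemma 2.** (Pointwise bound) *Under Assumption 1, a point $z\in U$ is a mistake with probability at most $3\eta+e^{3-p\nu(z)/2}$.*

*Proof.* The minimizer of Equation 1 satisfies $(d_x+\mu)f_x=\sum_vw_{xv}f_v+\mu h_x$ on $U$. Set $h=y$ on $L$. Then $f_z$ is the expected value of $h$ at the endpoint of the walk, if the walk is allowed to continue across cut edges. A walk that crosses no cut edge ends at a point with label $y_z$. Define

$$T=\sigma(z)+\sum_{x\in S}K(z,x),\qquad Z=\sum_{x\in S}K(z,x)|h_x-y_x|.$$

Writing $\beta=\beta(z)$, we get

$$|f_z-y_z|\le\beta+Z+\tfrac12(1-\beta-T).$$

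A mistake therefore requires $T\le\beta+2Z$. If $T>3\beta$, this forces $Z>T/3$. Since $\mathbb E[Z\mid S]\le\eta T$, that event has conditional probability at most $3\eta$.

It remains to bound $\mathbb P(T\le3\beta)$. If $\beta=0$, then $\sigma(z)>0$, because $G$ is connected and has a cut edge, so this probability is zero. Otherwise, using $1-e^{-t}\ge\frac12\min(1,t)$,

$$\mathbb P(T\le3\beta)\le e^3\,\mathbb Ee^{-T/\beta}\le e^{3-\sigma(z)/\beta}\prod_{x\in U}\Big(1-p\big(1-e^{-K(z,x)/\beta}\big)\Big)\le e^{3-p\nu(z)/2}.\qquad∎$$

## Appendix B. Upper Bound

We now count the points of small support. Fix a real $m\ge4$, and define

$$\tau=\frac1{64m^2(1+\mu)},\qquad a(z)=\log_\tau\beta(z),\qquad D(z,x)=\log_\tau K(z,x).$$

We call $a(z)$ the *depth* of $z$. The function $D$ is nonnegative and symmetric. By Lemma 1(b), it satisfies the triangle inequality, and $|a(z)-a(x)|\le D(z,x)$ for points of finite depth. Define

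$$\operatorname{Ball}(z)=\{x:D(z,x)\le a(z)\},\qquad \operatorname{Core}(z)=\{x:K(z,x)\ge1/(8m)\}.$$

Each point of $\operatorname{Ball}(z)$ contributes $1$ to $\nu(z)$, so $|\operatorname{Ball}(z)|\le\nu(z)$. Each point $x$ of $\operatorname{Core}(z)$ has $D(z,x)\le1/2$. So points at distance more than $1$ have disjoint cores.

**Lemma 3.** (Local regularity) *Suppose $\nu(x)\le2m$ and $a(x)\ge1$. Then:*

- *(a) $K(x,x)\ge1/(8m)$ and $|\operatorname{Core}(x)|\ge1/(2\kappa)$.*
- *(b) No cut edge meets $x$, and every neighbor $u\in U$ of $x$ has $a(u)\ge a(x)-1$.*

*Proof.* We have $\beta(x)\le\tau\le1/(8m)$. So for $v\notin\operatorname{Core}(x)$,

$$K(x,v)\le\frac1{8m}\min\Big(1,\frac{K(x,v)}{\beta(x)}\Big),\qquad\text{and likewise}\qquad\sigma(x)\le\frac1{8m}\cdot\frac{\sigma(x)}{\beta(x)}.$$

These probabilities sum to at most $\nu(x)/(8m)\le1/4$. Since also $\beta(x)\le1/4$, the walk stops in $\operatorname{Core}(x)$ with probability at least $1/2$. By symmetry and Lemma 1(a) and (d), $K(x,v)\le K(x,x)\le\kappa$ for every $v$. This proves (a).

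A cut edge at $x$ would give $\beta(x)\ge K(x,x)/\mu>\tau$ by Equation 2, contradicting $a(x)\ge1$. For a neighbor $u\in U$, Lemma 1(e) gives $\beta(x)\ge F(x,u)\beta(u)\ge\tau\beta(u)$. ∎

In a general graph the exposure of $z$ may be spread over many routes, so that no single point lies approximately between $z$ and the cut. The next lemma shows that small support rules this out.

**Lemma 4.** (Descent) *Suppose $\nu(z)\le n\le2m-1$ and $3\le t\le a(z)$. Then some $u\in U$ satisfies*

$$\nu(u)\le n+1,\qquad t-1<a(u)\le t,\qquad D(z,u)\le a(z)-a(u)+2.$$

*In particular, $\nu(z)\le m$ implies $a(z)\le m+3$.*

*Proof.* Let $\Pi(x,v)=W'(x,v)/(d_x+\mu)$. Condition the walk from $z$ to cross a cut edge. The result is a Markov chain $(X_j)$ on $\{\beta>0\}$ with transition probabilities $\Pi(x,v)\beta(v)/\beta(x)$. It ends almost surely, and its last point before the crossing meets a cut edge. We exclude two bad events.

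*Large support.* Each function $g$ among $\beta$, $\sigma$ and $K(\cdot,v)$ satisfies $\Pi g\le g$. This property is preserved by minima and sums, so it holds for

$$\Phi=\sigma+\sum_v\min\big(\beta,K(\cdot,v)\big).$$

Since $\nu=\Phi/\beta$, the process $\nu(X_j)$, set to $0$ after the crossing, is a nonnegative supermartingale. By the maximal inequality, it exceeds $n+1$ with probability at most $n/(n+1)\le1-1/(2m)$.

*Detours.* Call $u$ a detour if $\nu(u)\le2m$, $a(u)\ge2$ and $D(z,u)>a(z)-a(u)+2$. By Lemmas 1(a) and 3(a), the chain visits a given detour $u$ with probability

$$\frac{F(z,u)\beta(u)}{\beta(z)}\le8m\,\frac{K(z,u)\beta(u)}{\beta(z)}\le8m\tau^2\min\Big(1,\frac{K(z,u)}{\beta(z)}\Big).$$

The first bound in the minimum comes from the condition on $D(z,u)$, and the second from $\beta(u)\le\tau^2$. Summing over $u$, the chain visits a detour with probability at most $8m\tau^2\nu(z)\le16m^2\tau^2<1/(2m)$.

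The two probabilities sum to less than $1$, so some trajectory avoids both events. By Lemma 3(b), its last point has depth less than $1$. Let $u$ be its first point of depth at most $t$. Either $u=z$ and $a(u)=t$, or Lemma 3(b) applied to the preceding point gives $a(u)>t-1$. In both cases $a(u)>2$ and $\nu(u)\le n+1\le 2m$. As $u$ is not a detour, the bound on $D(z,u)$ follows.

For the last claim, the integers $t\in[3,a(z)]$ give distinct points of $\operatorname{Ball}(z)$. Hence $\lfloor a(z)\rfloor-2\le m$. ∎

Call a set *separated* if any two distinct points in it are at distance more than $1$. Let $P(n,t)$ be the largest size of a separated subset of

$$X(n,t)=\{x:\nu(x)\le n,\ 1\le a(x)\le t\}.$$

For $n\le2m$, every point of $X(n,t)$ is within distance $1$ of a largest separated subset. This follows from maximality and from $D(x,x)\le1/2$, which holds by Lemma 3(a).

**Lemma 5.** (Doubling inequality) *For $n\le2m-1$, an integer $j\ge1$ and $t\ge3j$,*

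$$P(n,\,2t-6j-1)\le\Big(1+\frac{4\kappa m}{j}\Big)P(n+1,t).$$

*Proof.* Let $Y$ be a largest separated subset of $X(n+1,t)$, and let $Y'$ be a separated subset of $X(n,2t-6j-1)$. At most $|Y|$ points of $Y'$ have depth at most $t$. Let $z$ be any other point of $Y'$.

For $i=0,\dots,j-1$, put $t_i=t-3i$. Then $3\le t_i<a(z)\le2t_i-7$. Let $u_i$ be given by Lemma 4 at depth $t_i$, and choose $u_i'\in Y$ with $D(u_i,u_i')\le1$. Since $a(u_i')\in(t_i-2,t_i+1]$, the $j$ points $u_i'$ are distinct. For $v\in\operatorname{Core}(z)$,

$$D(u_i',v)\le1+\big(a(z)-a(u_i)+2\big)+\tfrac12<t_i-\tfrac52<a(u_i').$$

So $\operatorname{Core}(z)$ is contained in the balls of at least $j$ points of $Y$.

Each such ball has at most $2m$ points. The cores of the points of $Y'$ are disjoint and have at least $1/(2\kappa)$ points each. So one ball contains at most $4\kappa m$ of these cores, and there are at most $4\kappa m|Y|/j$ choices of $z$. ∎

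The next two lemmas are numerical. Write $M_m=\max(4,\kappa m)$ and

$$\Lambda(m)=\tfrac12\log^2M_m+C(\log m+\log M_m\log\log M_m),$$

where $C$ is an absolute constant that may increase between occurrences.

**Lemma 6.** *Let $P(n,t)\ge0$ be any function that is nondecreasing in both arguments and satisfies the inequality of Lemma 5. Then $P(m,m+7)\le2^{\Lambda(m)}P(2m,8)$.*

*Proof.* Let $k=\lceil\log M_m\rceil\ge2$ and $\rho=2-1/k\ge3/2$. Set $t_i=7+\rho^i$ and $j_i=\lceil\rho^i/(6k)\rceil$. Then $t_i\ge3j_i$ and $2t_i-6j_i-1\ge t_{i+1}$.

Let $I=\lceil\log_{3/2}m\rceil$. Then $t_I\ge m+7$, and $I\le m$ because $m\ge4$. Applying the inequality $I$ times gives

$$P(m,m+7)\le P(2m,8)\prod_{i=0}^{I-1}\big(1+24kM_m\rho^{-i}\big).$$

Put $J=\log(24kM_m)=\log M_m+O(\log k)$. The logarithm of the product is at most

$$I+\sum_{i\ge0}\max(0,\,J-i\log\rho)\le I+J+\frac{J^2}{2\log\rho}.$$

Since $\log\rho\ge1-1/k$ and $J=O(k)$, this is at most $\frac12\log^2M_m+O(\log m+k\log k)$. ∎

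**Lemma 7.** *Let $\nu$ be any nonnegative function with $|\{z:\nu(z)\le m\}|\le\Gamma\,2^{\Lambda(m)}$ for all $m\ge4$. Then $\sum_ze^{-p\nu(z)/2}\le\Gamma\,2^{\Lambda(1/p)}$, after increasing $C$.*

*Proof.* The sum is at most $\sum_{j\ge1}e^{-(j-1)/2}\,|\{z:\nu(z)\le j/p\}|$. We have $M_{1/p}=M$ and $M_{j/p}\le jM$. So, with a larger $C$ on the right,

$$\Lambda(j/p)\le\Lambda(1/p)+\log j\log M+O(\log^2(2j)).$$

Now $j^{\log M}e^{-j/4}\le(4\log M)^{\log M}$, which is absorbed into $2^{\Lambda(1/p)}$. The remaining series $\sum_je^{-j/4}2^{O(\log^2(2j))}$ converges to an absolute constant. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, under Assumption 1, for every $(G,y,L)$ and every $\mu>0$,*

$$\mathbb E[\#\text{mistakes}]\le3\eta|U|+s\,\frac{(1+\mu)^9}{\mu}\,p^{-C}\,M^{\frac12\log M+C\log\log M}.$$

*Proof.* Fix $m\ge4$. By Lemma 1(c), at most $2s/(\mu\tau^t)$ points have depth at most $t$. In particular, $P(2m,8)\le2s/(\mu\tau^8)$.

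By Lemma 4, a point with $\nu\le m$ either has depth less than $1$ or belongs to $X(m,m+7)$. At most $1/\tau$ points lie within distance $1$ of any given point, because the rows of $K$ sum to at most $1$. Lemmas 5 and 6 now give

$$|\{z:\nu(z)\le m\}|\le\frac{2s}{\mu\tau}+\frac{P(m,m+7)}{\tau}\le s\,\frac{(1+\mu)^9}{\mu}\,2^{\Lambda(m)}.$$

Sum Lemma 2 over $z\in U$ and apply Lemma 7. ∎

## Appendix C. Lower Bound

Let $k\ge2$ and $Q\ge4k$ be integers. Put $R_i=Q(2^i-1)$, so that $R_i=2R_{i-1}+Q$. The tree $\mathcal T_{k,Q}$ has root $o$ and height $H=R_{k+1}$. A point at level $t<H$ has two children if

$$R_i\le t<R_i+k-i\quad\text{for some }1\le i\le k,$$

and one child otherwise. All weights are $1$. We set $L=\{o\}$, $y_o=0$, and $y=1$ elsewhere. The root has one child, so $s=1$.

Let $|x|$ be the level of $x$, and let $n_t$ be the number of points at level $t$. Then

$$n_H=2^{k(k-1)/2},\qquad n_H\le|U|\le Q\,2^{k+1}n_H\le Q\,2^{k^2}. \tag{3}$$

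For $z,x\in U$, let $z\wedge x\in U$ be their last common ancestor. Call $x$ *near* $z$ if $|x|<2|z\wedge x|+Q/2$.

**Lemma 8.** *At most $Q+kQ2^k$ points are near any given $z\in U$.*

*Proof.* Levels $1,\dots,R_1$ contain $Q$ points in total. Suppose $x$ is near $z$ and $R_i<|x|\le R_{i+1}$ for some $1\le i\le k$. Then

$$|z\wedge x|>\frac{R_i-Q/2}{2}=R_{i-1}+\frac Q4\ge R_{i-1}+k.$$

So $x$ descends from the ancestor of $z$ at level $R_{i-1}+k$. Only the $i$-th block of branchings occurs between that level and $x$. There are thus at most $2^{k-i}$ choices of $x$ on each of $R_{i+1}-R_i=Q2^i$ levels. Summing over $i$ proves the claim. ∎

By symmetry, the exposure takes a single value $\beta_t$ on level $t$. Define $\theta>0$ by $2\cosh\theta=2+\mu$, and put $\xi=1-e^{-\theta}$. Then $\mu=\xi(e^\theta-1)=\xi^2/(1-\xi)$, which implies $\theta\ge\xi\ge\kappa/2$.

**Lemma 9.** *For $1\le t\le H$, we have $\xi e^{-\theta t}/n_H\le\beta_t\le2e^{-\theta t}$.*

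*Proof.* For a sequence $g_0,\dots,g_H$ and $1\le t\le H$, define

$$(\mathcal Dg)_t=\mu n_tg_t-n_t(g_{t-1}-g_t)+\mathbf 1_{t<H}\,n_{t+1}(g_t-g_{t+1}).$$

With $\beta_0=1$, we have $\mathcal D\beta=0$. If $\mathcal Dg\ge0$ and $g_0\ge0$, then $g\ge0$, since $\mathcal Dg$ would be negative at a negative minimum. We use this comparison principle twice.

First let

$$\psi_t=\frac{\cosh(\theta(H+\frac12-t))}{\cosh(\theta(H+\frac12))}.$$

This sequence decreases on $0,\dots,H$. It satisfies $\psi_0=1$, $\psi_{H+1}=\psi_H$ and $\psi_{t-1}-2\psi_t+\psi_{t+1}=\mu\psi_t$. Since $n_t$ is nondecreasing, $\mathcal D\psi\ge0$. Hence $\beta_t\le\psi_t\le2e^{-\theta t}$.

Next set $n_{H+1}=n_H$ and

$$\phi_t=\sum_{j=t+1}^{H+1}\frac{\xi e^{-\theta(j-1)}}{n_j}.$$

Then $n_t\phi_t\le e^{-\theta t}$, and in particular $\phi_0\le1$. Also

$$(\mathcal D\phi)_t\le\mu e^{-\theta t}-\xi e^{-\theta(t-1)}+\xi e^{-\theta t}=0.$$

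Hence $\beta_t\ge\phi_t\ge\xi e^{-\theta t}/n_H$. ∎

**Theorem 4.** *Let $Q=4\lceil10\ell^2/\kappa\rceil$ and $k=\lfloor\log(M/(100\ell^4))\rfloor$, and suppose $k\ge2$. On $\mathcal T_{k,Q}$ with a perfect labeler, each $z\in U$ has $f_z<1/2$ with probability at least $1-1/\ell$. Moreover,*

$$\log|U|=\tfrac12\log^2M\pm O(\ell+\log M\log\ell).$$

*Proof.* Here $M=\kappa/p$, $k+1\le\ell$ and $4k\le Q\le44\ell^2/\kappa$. The size estimate follows from Equation 3.

Fix $z,x\in U$. Let $u=z\wedge x$, $r=|u|$ and $t=|x|$. Every walk from $z$ to $x$, and every walk from either point to $o$, passes through $u$. Using the symmetry of $K$ and Lemma 9,

$$\frac{K(z,x)}{\beta(z)}=\frac{K(u,x)}{\beta(u)}=\frac{F(x,u)K(u,u)}{\beta(u)}\le\frac{\beta_t}{\beta_r^2}\le\frac{8\cdot2^{k^2}}{\kappa^2}\,e^{-\theta(t-2r)}. \tag{4}$$

If $x$ is not near $z$, then $\theta(t-2r)\ge\kappa Q/4\ge10\ell^2$. By Equation 3 and $1/\kappa\le2^{\ell/2}$, all such points together contribute at most

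$$352\,\ell^2\,2^{3\ell/2}\,4^{\ell^2}e^{-10\ell^2}\le e^{-5\ell^2}\le1 \tag{5}$$

to $\nu(z)$. Since $\sigma(z)=0$, Lemma 8 gives

$$\nu(z)\le(k+1)Q2^k\le\ell\cdot\frac{44\ell^2}{\kappa}\cdot\frac{M}{100\ell^4}\le\frac1{p\ell}.$$

On this tree, $f_z=\frac12+\frac12(T-\beta(z))$ with $T=\sum_{x\in S}K(z,x)$. Therefore

$$\mathbb P(f_z\ge\tfrac12)\le\mathbb E\min\Big(1,\frac T{\beta(z)}\Big)\le\sum_xp\min\Big(1,\frac{K(z,x)}{\beta(z)}\Big)=p\,\nu(z)\le\frac1\ell.\qquad∎$$

*Proof of Theorem 1.* The upper bound follows from Theorem 3 and $\log M\le\ell$. If $k\ge2$, Theorem 4 gives $B(p,\mu)\ge|U|/2$, which is the lower bound. If $k<2$, then $\log M=O(\log\ell)$, and a constant lower bound suffices. A single edge from a labeled point to an unlabeled point of the other class gives $B(p,\mu)\ge1-p$. ∎

**Remark.** The lower bound does not rely on class imbalance. Since $f_o$ is fixed, any number of class-$0$ points can be attached at $o$ without changing the other scores.

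It does not rely on the hard label either. Let $L=\emptyset$ and condition on $o\in S$, which costs only a factor $p$ in $B$. Let $\tilde K$ be the stopping distribution of the walk that may cross the cut edge. With $K$ and $\beta$ as above, for $z,x\ne o$,

$$\tilde K(z,o)=\beta(z)\tilde K(o,o),\qquad \tilde K(z,x)=K(z,x)+\beta(z)\beta(x)\tilde K(o,o),\qquad\tilde K(o,o)\ge\frac\mu{1+\mu}.$$

By Equation 4, $\tilde K(z,x)/\tilde K(z,o)\le(2+1/\mu)\beta_t/\beta_r^2$. The slack in Equation 5 absorbs the extra factor. The rest of the proof is unchanged, with $\tilde K(z,x)$ and $\tilde K(z,o)$ in place of $K(z,x)$ and $\beta(z)$.

## Appendix D. Dongle Nodes

*Proof of Proposition 1.* Use the walk of Section 3 with $\mu$ replaced at each $x$ by $\alpha\mathbf 1_{x\in S}$. Let $A_S$, $F_S$ and $\beta_S$ be the corresponding objects. The matrix $A_S$ is invertible, since every component of $W'$ is adjacent to $L$ or meets a cut edge. Put $g=A_S^{-1}$. The votes are correct, so

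$$|f_z-y_z|\le\beta_S(z)=\sum_ug(u,z)\,b_u.$$

If $S\cup L$ is empty, we take $f=1/2$, and this still holds.

Fix $u$ with $b_u>0$. We have $g(u,z)=F_S(u,z)g(z,z)$, where $g(z,z)$ is the effective resistance from $z$ to the states at which the walk ends. If $z$ is the $j$-th distinct point visited by the walk from $u$, this resistance is at most $j$: a path of at most $j-1$ edges leads back to $u$, followed by a cut edge.

Reveal membership in $S$ at first visits. At each first visit, the walk stops with probability at least $q=p\alpha/(\Delta+\alpha)$. Thus

$$\mathbb E\sum_zg(u,z)\le\sum_{j\ge1}j(1-q)^{j-1}=q^{-2}.$$

The number of mistakes is at most $2\sum_z\beta_S(z)$, and $\sum_ub_u\le2s$. Its expectation is therefore at most $4s/q^2$. ∎

## Appendix E. Voronoi Cells

*Proof of Theorem 2.* Let $\operatorname{dist}$ be the hop distance. For this proof, redefine

$$\operatorname{Ball}(z)=\{x:\operatorname{dist}(z,x)<\operatorname{dist}(z,o)\},\qquad\nu(z)=|\operatorname{Ball}(z)|.$$

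The expected size of the cell is $\sum_z(1-p)^{\nu(z)}$. We have $\nu(z)\ge\operatorname{dist}(z,o)$. If $u$ lies on a shortest path from $z$ to $o$, then $\operatorname{Ball}(u)\subseteq\operatorname{Ball}(z)$.

Fix $m\ge4$. Let $P(n,t)$, for every $n$, be the number of points with $\nu\le m$ within distance $t$ of $o$. Suppose $t\ge3j$, $\nu(z)\le m$ and $t<\operatorname{dist}(z,o)\le2t-6j-1$. A shortest path from $z$ to $o$ contains $j$ points $u$ with $\operatorname{dist}(u,o)\in(t-j,t]$. Each has $\nu(u)\le m$ and $z\in\operatorname{Ball}(u)$. Double counting gives the inequality of Lemma 5 with $\kappa=1$.

A point with $\nu\le m$ at distance at least $2$ from $o$ has at most $m$ neighbors. Hence $P(2m,8)\le b(m+1)^6$. Lemma 6 gives $|\{z:\nu(z)\le m\}|\le b\,2^{\Lambda(m)}$, and Lemma 7 gives the upper bound.

For optimality, take the tree of Theorem 4 with $\mu=1$, where $b=3$. A point $x\in\operatorname{Ball}(z)$ satisfies $|x|<2|z\wedge x|$, so it is near $z$. Lemma 8 gives $\nu(z)\le1/(p\ell)$. The expected size of the cell is therefore at least

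$$(1-1/\ell)\,|U|=(1/p)^{(1/2-o(1))\log(1/p)}.\qquad∎$$
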